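# Oracle Band Width Selection for High Dimensional Covariance Estimation under the Spectral Norm

Claude

*Autonomous unpublished manuscript*

## Abstract

Under the Frobenius norm, the band width of a banding or tapering covariance estimator can be selected from the data as well as by an oracle. Under the spectral norm, existing guarantees hold only up to unspecified constant factors. We construct an estimator of the spectral loss, and from it a selector that satisfies an oracle inequality with leading constant one. For every covariance with polynomially bounded entries, the selected estimator matches the oracle up to a remainder of smaller order than the minimax rate, once a vanishing fraction of the variables is set aside. This holds already for $p=n$, and the fraction cannot be made polynomially small. For Gaussian data with an exact decay order, nothing has to be set aside if the local structure of the covariance recurs along the diagonal. The same holds, for almost all exponential growth rates of $p$, if the covariance is drawn from any stationary super-population. Over the whole Bickel–Levina class, the oracle can be matched in ratio outside a vanishing fraction of the variables, up to $o\{(\log p/n)^{1/2}\}$, if and only if $\log p/(\log n)^2\to\infty$.

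**Key Words and Phrases:** Banding estimator; Birman–Schwinger principle; Loss estimation; Oracle inequality; Spectral norm; Tapering estimator.

## 1 Introduction

Many high dimensional data sets consist of variables ordered by time, frequency or position, whose dependence weakens with distance. Let $X_1,\dots,X_n$ be independent copies of such a $p$-dimensional vector, with covariance $\Sigma$. Principal components and discriminant rules depend on an estimate of $\Sigma$ through its spectral norm error. When $p\ge n$, the sample covariance is not consistent in this norm.

Consistency is restored by the banding estimator of Bickel and Levina (2008) and the tapering estimator of Cai, Zhang and Zhou (2010). With a band width of the right order, both attain the minimax spectral rate; see Xiao and Bunea (2014) for banding. Cai and Yuan (2012) attained this rate adaptively by block thresholding.

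The theory of band width selection is sharp for the Frobenius norm. Qiu and Chen (2015) estimated the Frobenius risk by U-statistics, proved that its minimizer is ratio consistent, and showed that a larger $p$ makes the selection more accurate. Li and Zou (2016) gave conditions under which the SURE selector of Yi and Zou (2013) attains the oracle risk in ratio. However, the Frobenius-optimal band width is in general of the wrong order for the spectral norm. For the latter, Xiao and Bunea (2014) suggested a reweighted criterion on heuristic grounds. Sun, Chen and Qiu (2026) and Huang, Ing and Tsay (2026) analyzed selectors based on pairwise comparisons, and the second paper established adaptive minimax rates for both estimators. These results do not say whether the data can locate the minimum of the spectral loss.

The difficulty is that, near the best band width, the bias and the stochastic error have comparable spectral norms. In any one stretch of variables, the bias can be a low rank signal below the detection threshold of random matrix theory (Onatski, Moreira and Hallin, 2013), and still change the loss by a constant factor.

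We show that a large dimension overcomes this difficulty, because evidence on the bias can be pooled over many stretches that share no parameters. Theorem 1 gives an estimator of the spectral loss. Theorem 2 gives a selector that is rate optimal and matches the oracle with constant one on all but $o(p)$ variables. Theorem 3 shows that this exception is necessary in general, and Theorem 4 removes it for homogeneous covariances. Theorem 5 finds the dimension needed when the oracle loss may be far below the minimax rate.

Several tools are borrowed. Unbiased estimators of traces of powers were developed by Li, Nguyen and Woodruff (2014) and Kong and Valiant (2017). Counting eigenvalues through a preconditioned perturbation is the principle of Birman (1961) and Schwinger (1961). The pilot estimator uses spectral soft thresholding as in Koltchinskii, Lounici and Tsybakov (2011), and one term of the criterion follows Lepskii (1991). The lower bounds use moment matching, as in Lepski, Nemirovski and Spokoiny (1999).

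Section 2 states the assumptions, and Section 3 describes the oracle and the loss. Section 4 constructs the loss estimator and the selector. Sections 5 and 6 treat homogeneous covariances and the Bickel–Levina class. Section 7 discusses limitations. All proofs are in the Appendix.

## 2 Bandable Classes and Assumptions

For a matrix $A$, let $s_1(A)\ge s_2(A)\ge\cdots$ be its singular values, and let $\|A\|$, $\|A\|_F$ and $\|A\|_q=\{\sum_js_j(A)^q\}^{1/q}$ be its spectral, Frobenius and Schatten norms. We write $A_I$ for the principal submatrix on $I$ and $\circ$ for the entrywise product. The operator $B_k$ sets the entries with $|i-j|>k$ to zero, and $A$ is $k$-banded if $B_k(A)=A$. Put
$$\ell=\log n,\qquad L=\log p,\qquad v_k=\{(k+L)/n\}^{1/2}.$$

**Assumption 1.** *$n\le p\le\exp(n^\gamma)$ for a constant $\gamma\in(0,1)$.*

**Assumption 2.** *$X_i=\Gamma Z_i+\mu$ with $\Gamma\Gamma'=\Sigma$. The $Z_i$ are IID, and their coordinates are independent with mean zero and variance one. For a constant $\nu\ge2$, $\mathrm E\exp(Z_{ij}^2/\nu^2)\le2$ and the eigenvalues of $\Sigma$ lie in $[\nu^{-1},\nu]$.*

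Among the matrices with these eigenvalue bounds, we consider the classes of Cai et al. (2010) and of Bickel and Levina (2008),
$$\mathfrak F(\beta,M)=\{\Sigma:|\sigma_{ij}|\le M|i-j|^{-\beta}\text{ for }i\ne j\},\qquad\beta>1,$$
$$\mathfrak U(\alpha,M)=\Big\{\Sigma:\max_i\sum_{j:|i-j|>k}|\sigma_{ij}|\le Mk^{-\alpha}\text{ for }k\ge1\Big\},\qquad\alpha>0.$$
For $\mathfrak F(\beta,M)$ we always take $\gamma<1/(2\beta-1)$ and write
$$k_*=n^{1/(2\beta-1)},\qquad R=k_*^{1-\beta}=(k_*/n)^{1/2},\qquad d=p/k_*.$$
Then $R$ is the minimax spectral rate, attained at band widths of order $k_*$ (Cai et al., 2010).

Constants $C$ and $c$ may depend on $\nu$, $\gamma$ and the class, and inequalities are asserted for large $n$. "With high probability" (w.h.p.) means with probability tending to one uniformly over the class. The procedures involve one sufficiently small constant $c_0\in(0,1)$, which depends only on $\nu$. They do not use $\alpha$, $\beta$ or $M$.

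## 3 Underlying Band Width and Trimmed Loss

Let $S$ be the sample covariance, with divisor $n-1$. Let $\Omega_k$ be either the banding weights $\mathrm I\{|i-j|\le k\}$ or the tapering weights $\min\{1,(2-|i-j|/k)_+\}$, with $\Omega_0$ the identity matrix in both cases. Every result below holds for either family. Define
$$\hat\Sigma_k=\Omega_k\circ S,\qquad\Delta_k=\hat\Sigma_k-\Sigma,\qquad\rho=\min_{0\le k\le n}\|\Delta_k\|.$$
The underlying band width $k_S$ is the smallest minimizer. It is the choice of an oracle that sees both $\Sigma$ and the data. A *selector* is any statistic with values in $\{0,\dots,n\}$.

**Lemma 1.** *Under Assumptions 1 and 2, w.h.p., for all $0\le k\le n$,*
$$c_0(k/n)^{1/2}-(\ell/n)^{1/2}\le\|\Delta_k\|\le Cv_k+\|\Sigma-\Omega_k\circ\Sigma\|.$$
*In particular, $\rho\le CR$ and $k_S\le Ck_*$ on $\mathfrak F(\beta,M)$.*

One atypical stretch of variables can determine the spectral norm. To separate this effect, define the trimmed norm
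$$\|A\|_{[\eta]}=\min\{\|A_J\|:J\subset\{1,\dots,p\},\ |J|\ge(1-\eta)p\}.$$
Let $F_m(A)=\big((1-|i-j|/m)_+a_{ij}\big)$ be the Fejér mean of $A$. The next lemma connects these notions for nearly banded matrices.

**Lemma 2.** *Let $A=A_0+A_1$, where $A_0$ is $b$-banded, $b\ge1$, and $\|A_1\|\le t$.*

*(i) For all $m,q\ge1$, $\|F_m(A)\|_q\le\|A\|_q$ and $\|F_m(A)\|\le\max_I\|A_I\|$, the maximum being over intervals of length at most $m$. If $m\ge b$, then*
$$\|A-F_m(A)\|\le2(b/m)\|A\|+4t.$$

*(ii) From any family of intervals at mutual distance greater than $b$, one can discard fewer than $j$ so that the union $J$ of the others satisfies $\|A_J\|\le s_j(A)+2t$.*

By part (ii), to control the trimmed loss at a band width of order $k_*$ we need to control $s_j(\Delta_k)$ for some $j=o(d)$. This is much finer than estimating the limiting spectral distribution of $\Delta_k$, which ignores any $o(p)$ eigenvalues.

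## 4 Loss Estimator and Band Width Selector

Set
$$\varepsilon=\ell^{-1/5},\qquad q=2\lceil\log\ell\rceil,\qquad r=2\lceil\varepsilon L/\log L\rceil,\qquad w=\exp(\varepsilon^3r).$$
Then $w$ exceeds every fixed power of $L$, while $w\le p^\varepsilon$. Hold out $\lfloor n/\ell^2\rfloor$ observations and form from them $r$ disjoint groups of the largest possible common size $n'$. Their sample covariances are $S_1,\dots,S_r$. The observations not held out form the training sample, with sample covariance $S^{(1)}$. All sample covariances are the unbiased ones. Write $\hat\Sigma_k^{(1)}=\Omega_k\circ S^{(1)}$.

We first need a pilot estimator. Let $\mathcal D_0=B_1$ and $\mathcal D_j=B_{2^j}-B_{2^{j-1}}$. Let $\mathrm{soft}_\tau$ apply $x\mapsto\mathrm{sign}(x)(|x|-\tau)_+$ to the eigenvalues of a symmetric matrix. Define
$$\tilde\Sigma=\sum_{j\ge0:\,2^j\le n}\mathrm{soft}_{\tau_j}\{\mathcal D_j(S^{(1)})\},\qquad\tau_j=v_{2^j}/c_0.$$

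**Lemma 3.** *Under Assumptions 1 and 2, for $\Sigma\in\mathfrak F(\beta,M)$, with probability at least $1-n^{-5}$,*
$$\|\tilde\Sigma-\Sigma\|\le\ell^2R\quad\text{and}\quad\|\tilde\Sigma-\Sigma\|_q\le\ell^2Rd^{1/q}.$$

The pilot is too inaccurate to be substituted for $\Sigma$ in the loss. What matters is that $d$, and not $p$, appears in the second bound.

Let $\hat\Sigma$ be any symmetric estimator computed from the training sample. We test the hypothesis $\|\hat\Sigma-\Sigma\|\le\lambda$ at each level $\lambda$ of the grid
$$\Lambda=\{n^{-\sqrt\varepsilon}(1+\varepsilon)^{-i}:i=0,1,\dots\}\cap[n^{-1},1].$$
Put $m=\lceil\ell^8n\lambda^2\rceil$. For a sign $e\in\{-1,1\}$, obtain $N$ from $eF_m(\hat\Sigma-\tilde\Sigma)$ by clipping its eigenvalues to $[-\lambda,\lambda]$. Define
$$U=\{(1+\varepsilon)\lambda I-N\}^{-1/2},\qquad K_t=U\{eF_m(\hat\Sigma-S_t)-N\}U,$$
$$T_e(\lambda)=\mathrm{tr}\Big[\prod_{t=1}^qK_t\prod_{t=q+1}^r\Big\{I-\frac\varepsilon3(I-K_t)\Big\}\Big].\tag{4.1}$$
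The level $\lambda$ is *rejected* if
$$\|\hat\Sigma-\tilde\Sigma\|>\ell^4\lambda\qquad\text{or}\qquad\max_{e=\pm1}T_e(\lambda)>\frac{p}{n\lambda^2w^2}.\tag{4.2}$$
The loss estimator $\hat M(\hat\Sigma)$ is the largest rejected level, or zero if there is none.

To explain (4.1), let $K$ be $K_t$ with $\Sigma$ in place of $S_t$. The eigenvalues of $K$ above one correspond exactly to those of $eF_m(\hat\Sigma-\Sigma)$ above $(1+\varepsilon)\lambda$. The bulk of the error spectrum has been absorbed into the observed matrix $N$. A polynomial of low degree therefore suffices to detect these eigenvalues, and (4.1) is an unbiased estimator of its trace.

Write $D=\lceil d/w\rceil$, $\eta_n=w^{-1/3}$ and $\delta_n=\ell^{-\min(1/5,\beta-1)}$.

**Theorem 1.** *Under Assumptions 1 and 2, for $\Sigma\in\mathfrak F(\beta,M)$, the following hold with probability at least $1-n^{-3}$.*

*(i) $\hat M(\hat\Sigma)\le\max(\|\hat\Sigma-\Sigma\|,R/\ell)$.*

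*(ii) If $\hat\Sigma$ is $\lfloor\ell k_*\rfloor$-banded and $\hat M(\hat\Sigma)\le\ell R$, then $s_D(\hat\Sigma-\Sigma)\le(1+3\varepsilon)\hat M(\hat\Sigma)+C\delta_nR$.*

The theorem requires nothing else of the form of $\hat\Sigma$. The proposed selector $\hat k$ is the smallest minimizer over $0\le k\le n$ of
$$\mathrm{Crit}(k)=\max\Big[\hat M(\hat\Sigma_k^{(1)}),\ c_0(k/n)^{1/2},\ \max_{1\le m\le n}\{\|F_m(\hat\Sigma_k-S)\|-v_m/c_0\}\Big].\tag{4.3}$$
The last two terms secure the rate, and the first secures the constant. The final estimator $\hat\Sigma_{\hat k}$ uses all $n$ observations and is computable in polynomial time.

**Theorem 2.** *Under Assumptions 1 and 2, w.h.p. on $\mathfrak F(\beta,M)$, we have $\hat k\le Ck_*$, $\|\Delta_{\hat k}\|\le CR$ and*
$$\max\{\|\Delta_{\hat k}\|_{[\eta_n]},\ s_D(\Delta_{\hat k})\}\le\min_{0\le k\le n}\|\hat\Sigma_k-\Sigma\|+C\delta_nR.\tag{4.4}$$

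The trimmed fraction $\eta_n$ is smaller than any power of $1/\log p$, but it is of the form $p^{-o(1)}$. The next result shows that this form cannot be improved.

**Theorem 3.** *Let Assumption 1 hold and the data be Gaussian. For every $a>0$ there is $c>0$ such that every selector $\tilde k$ satisfies*
$$\liminf_{n\to\infty}\sup_{\Sigma\in\mathfrak F(\beta,M)}P\{\|\Delta_{\tilde k}\|_{[p^{-a}]}\ge\rho+cR\}\ge1/2.$$

## 5 Extension to the Untrimmed Loss

Theorem 3 shows that a statement about $\|\Delta_{\hat k}\|$ itself requires some homogeneity along the diagonal. We consider two kinds. In both, the decay order is taken to be exact, in the spirit of the two-sided decay conditions of Qiu and Chen (2015).

**Assumption 3.** *There are constants $c,C>0$ such that $\|(\Sigma-\Omega_k\circ\Sigma)_I\|\ge c(k+1)^{1-\beta}$ for every $k\ge0$ and every interval $I$ of length at least $C(k+1)$.*

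This holds if $e_ie_j\sigma_{ij}\ge c|i-j|^{-\beta}$ for $i\ne j$ and some signs $e_i$. To see this, evaluate the quadratic form at the vector $(e_i)$ restricted to an interval of length $8(k+1)$.

**Recurrent covariances.** Call a sequence of covariances *recurrent* if for each $\theta>0$ there is $\pi>0$ with the following property for large $n$. Every interval $I$ of length at most $k_*/\theta$ has at least $\pi p$ shifts $I+t\subset\{1,\dots,p\}$ such that
$$|\sigma_{ij}-e_ie_j\sigma_{i+t,j+t}|\le\theta(1+|i-j|)^{-\beta},\qquad i,j\in I,\tag{5.1}$$
for some signs $e_i$, which may depend on $I$ and $t$. Toeplitz and periodic matrices are recurrent. So are the locally stationary matrices $\sigma_{ij}=e_ie_jg(i/p,j/p)c_{|i-j|}$, with $g$ continuous, $c_j=O(j^{-\beta})$ and arbitrary signs.

**Stationary super-populations.** Let $\Sigma$ be the leading $p\times p$ section of a random infinite matrix whose law is invariant under $(i,j)\mapsto(i+1,j+1)$. The law may depend on $n$, and no independence, mixing or ergodicity is assumed. An example is a Toeplitz correlation matrix with bounded IID variances, similar to Design (C) of Qiu and Chen (2015). Probabilities here include the randomness of $\Sigma$.

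**Theorem 4.** *Let Assumptions 1 and 3 hold, let $\Sigma\in\mathfrak F(\beta,M)$, and let the data be Gaussian given $\Sigma$. In each of the two cases below, for every fixed $\kappa\in(0,1)$,*
$$\frac{\|\hat\Sigma_{\hat k}-\Sigma\|}{\min_{0\le k\le n}\|\hat\Sigma_k-\Sigma\|}\xrightarrow{p}1\quad\text{and}\quad\max_{\kappa k_*\le k\le k_*/\kappa}\Big|\frac{\hat M(\hat\Sigma_k^{(1)})}{\|\hat\Sigma_k-\Sigma\|}-1\Big|\xrightarrow{p}0.\tag{5.2}$$

*(i) $\Sigma$ is recurrent.*

*(ii) $\Sigma$ comes from a stationary super-population whose sections almost surely satisfy the conditions above, and $p=\lfloor\exp(n^{t_n})\rfloor$ with $t_n\in[\gamma_1,\gamma]\setminus\mathcal G_n$. Here $\gamma_1\in(0,\gamma)$ is fixed, and $\mathcal G_n$ is an exceptional set, depending on the super-population and on $\kappa$, whose Lebesgue measure tends to zero.*

Ratio consistency of the band width follows under a separation condition like (3.6) of Qiu and Chen (2015). Suppose that for each $\theta>0$ there is $c>0$ such that, w.h.p., $\|\Delta_k\|\ge(1+c)\rho$ whenever $|k/k_S-1|>\theta$. Then (5.2) gives $\hat k/k_S\to1$ in probability.

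## 6 Extension to the Bickel–Levina Class

The remainder in (4.4) is negligible when $\rho$ has the order of the minimax rate. We now ask for an inequality in ratio over all of $\mathfrak U(\alpha,M)$, where $\rho$ may be much smaller and the bias may have high rank.

Suppose $L/\ell^2\to\infty$. In this section only, put $a=\min\{\ell,(L/\ell^2)^{1/4}\}$, $r=2\lceil a^2\ell\rceil$ and $m=\lceil n^a\rceil$. Split the sample as in Section 4 with this $r$, and define
$$\check M(k)=\Big[p^{-1}\mathrm{tr}\prod_{t=1}^rF_m(\hat\Sigma_k^{(1)}-S_t)\Big]_+^{1/r}.$$
Let $\check k$ minimize $\max\{\check M(k),c_0(k/n)^{1/2}\}$ over $0\le k\le n$.

**Theorem 5.** *Let Assumptions 1 and 2 hold.*

*(i) If $\log p/(\log n)^2\to\infty$, then w.h.p. on $\mathfrak U(\alpha,M)$,*
$$\|\Delta_{\check k}\|_{[1/n]}\le\{1+o(1)\}\rho+o\{(L/n)^{1/2}\}.$$

*(ii) If $\log p\le A(\log n)^2$ for a constant $A$, there is $c>0$ such that, for Gaussian data and every selector $\tilde k$,*
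$$\liminf_{n\to\infty}\sup_{\Sigma\in\mathfrak U(\alpha,M)}P\{\|\Delta_{\tilde k}\|_{[c]}\ge(1+c)\rho+(L/n)^{1/2}\}\ge1/2.$$

Part (ii) also applies along subsequences, so the condition in (i) is necessary and sufficient. Below the threshold, the oracle cannot be matched even if a small fixed fraction of the variables is set aside. Increasing $p$ thus turns an unsolvable selection problem into a solvable one.

## 7 Discussion

Qiu and Chen (2015) found that a large dimension improves band width selection under the Frobenius norm. Under the spectral norm, replication along the diagonal is what makes selection with constant one possible. Theorems 3 and 5 delimit how much replication is needed.

The results are asymptotic. The sequences $\varepsilon,q,r$ and $w$ were chosen to keep the proofs short, and the remainder $\delta_n$ decays slowly. A version for moderate samples would need calibration, which we have not attempted. The variables set aside in (4.4) depend on $\Sigma$ and are not identified by the procedure. We have not verified the separation condition after Theorem 4 for specific models, and none of the theorems uses it.

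## Appendix

Let $Z=(Z_1,\dots,Z_n)$, and put $Y_Q=ZQZ'-\mathrm{tr}(Q)I$ for a symmetric $n\times n$ matrix $Q$. For a fixed matrix $A$, the Hanson–Wright inequality (Rudelson and Vershynin, 2013, Theorem 1.1), applied to $Q\otimes A$, gives
$$|\mathrm{tr}(AY_Q)|\le C\|A\|_F(\|Q\|_F\sqrt u+\|Q\|u)\tag{A.1}$$
with probability at least $1-2e^{-u}$. Constants in (A.1) and Lemmas A1 and A2 depend only on $\nu$.

**Lemma A1.** *Let $\Omega$ have entries in $[-1,1]$ that vanish unless $a\le|i-j|\le a+k$, for some $a\ge0$. For fixed matrices $\Gamma_1,\Gamma_2$ with $p$ rows, with probability at least $1-p^{-6}$,*
$$\|\Omega\circ(\Gamma_1Y_Q\Gamma_2')\|\le C\|\Gamma_1\|\|\Gamma_2\|\{\|Q\|_F(k+L)^{1/2}+\|Q\|(k+L)\}.$$

*Proof.* Partition the indices into intervals of length $k+1$. Each block row and block column has at most six nonzero blocks, so the norm is at most six times the largest block norm. A block norm is at most twice the maximum of its bilinear form over two $1/4$-nets, each of size at most $9^{k+1}$. For unit vectors $x,y$, the form equals $\mathrm{tr}(AY_Q)$ with $A=\Gamma_2'(\Omega\circ xy')'\Gamma_1$, and $\|A\|_F\le\|\Gamma_1\|\|\Gamma_2\|$. Apply (A.1) with $u=C(k+L)$ and take a union bound. □

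A sample covariance based on $n''$ observations equals $\Sigma+\Gamma Y_Q\Gamma'$, where $Q$ is the centering projection on those observations divided by $n''-1$. Thus $\|Q\|_F^2=\|Q\|=1/(n''-1)$.

For the full sample and the training sample of size $n_1$, the two projections are nested. The difference of the two matrices $Q$ therefore has squared Frobenius norm $(n_1-1)^{-1}-(n-1)^{-1}\le C/(n\ell^2)$ and spectral norm at most $C/n$. Hence, w.h.p., for all $0\le k\le n$ and $1\le m\le n$,
$$\|\Omega_k\circ(S-\Sigma)\|\le Cv_k,\qquad\|F_m(S-\Sigma)\|\le v_m/c_0,\qquad\|\hat\Sigma_k-\hat\Sigma_k^{(1)}\|\le Cv_k(\ell^{-1}+v_k).\tag{A.2}$$

**Lemma A2.** *If $|I|=k$, then $\|(S-\Sigma)_I\|_F^2\ge ck^2/n$ with probability at least $1-C(k^{-2}+n^{-1})$.*

*Proof.* We may take $k\ge4\nu^2$. Let $x_t$ be the restriction of $X_t-\mu$ to $I$, and let $W_t=x_tx_t'-\Sigma_I$. Then
$$(n-1)(S-\Sigma)_I=\sum_tW_t-(n\bar x\bar x'-\Sigma_I).$$
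We have $\|W_t\|_F\ge|x_t|^2-\nu$, and $n^{-1}\sum_t|x_t|^2$ has mean at least $k/\nu$ and variance at most $Ck/n$. By the Chebyshev and Cauchy–Schwarz inequalities, $\sum_t\|W_t\|_F^2\ge nk^2/(4\nu^2)$ except with probability $C/n$.

The sum $\sum_{s\ne t}\mathrm{tr}(W_sW_t)$ has mean zero. By (A.1), its variance is
$$2n(n-1)\mathrm E\{\mathrm{tr}(W_1W_2)\}^2\le Cn^2\mathrm E\|W_2\|_F^2\le Cn^2k^2.$$
So $\|\sum_tW_t\|_F^2\ge nk^2/(8\nu^2)$ except with probability $C(k^{-2}+n^{-1})$. Finally, $\mathrm E\|n\bar x\bar x'-\Sigma_I\|_F^2\le Ck^2$, and Markov's inequality completes the proof. □

**Lemma A3.** *Let $G_t=A_t+c_tUF_m(S_t-\Sigma)U$ for $t\le r\le n$, where $A_t$, $U$ and $c_t\in[-1,1]$ are fixed. Put $B=\max_t\max(\|A_t\|,\|G_t\|)$. With probability at least $1-2n^{-5}$,*
$$|\mathrm{tr}(G_1\cdots G_r)-\mathrm{tr}(A_1\cdots A_r)|\le Cr\ell(p/n')^{1/2}\|U\|^2B^{r-1}.$$

*Proof.* By telescoping, the difference is $\sum_tc_t\,\mathrm{tr}\{F_m(M_t)(S_t-\Sigma)\}$, where
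$$M_t=UA_{t+1}\cdots A_rG_1\cdots G_{t-1}U.$$
This matrix is independent of $S_t$, and $\|F_m(M_t)\|_F\le\sqrt p\,\|U\|^2B^{r-1}$. Apply (A.1) conditionally on $M_t$, with $u=6\ell$. □

**Proof of Lemma 1.** The upper bound follows from (A.2). The lower bound is trivial for $k<\ell$. For the rest, apply Lemma A2 to the intervals $I=\{1,\dots,2^j\}$ with $\ell/2\le2^j\le n$. The failure probabilities sum to $o(1)$. If $k/2<2^j\le k$, then $(\Delta_k)_I=(S-\Sigma)_I$, so
$$\|\Delta_k\|^2\ge2^{-j}\|(S-\Sigma)_I\|_F^2\ge ck/n.$$
On $\mathfrak F(\beta,M)$, row sums give $\|\Sigma-\Omega_k\circ\Sigma\|\le C(k+1)^{1-\beta}$. Taking $k=\lceil k_*\rceil$ yields $\rho\le CR$, and the lower bound then yields $k_S\le Ck_*$. □

**Proof of Lemma 2.** There are $m$ partitions of the integers into intervals of length $m$, and $i,j$ share an interval in $(m-|i-j|)_+$ of them. So $F_m(A)$ is an average of block diagonal truncations of $A$, a representation used by Cai et al. (2010). Such truncations contract all Schatten norms, which gives the first two claims. For the third, note that $A_0-F_m(A_0)=(b/m)\{A_0-F_b(A_0)\}$ and $\|A_1-F_m(A_1)\|\le2t$.

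For (ii), the restriction of $A_0$ to the union of the intervals is block diagonal, and its singular values are at most those of $A_0$. Hence fewer than $j$ blocks have norm above $s_j(A_0)$. Discard them and use $s_j(A_0)\le s_j(A)+t$. □

**Proof of Lemma 3.** By Lemma A1, with the stated probability $\|\mathcal D_j(S^{(1)}-\Sigma)\|\le\tau_j$ for all $j$. By Weyl's inequality, each singular value of $\mathrm{soft}_{\tau_j}\{\mathcal D_j(S^{(1)})\}$ is then at most the corresponding one of $\mathcal D_j(\Sigma)$. The difference $E_j$ of these two matrices therefore satisfies
$$\|E_j\|\le2\min\{\tau_j,\|\mathcal D_j(\Sigma)\|\},\qquad\|E_j\|_F\le2\|\mathcal D_j(\Sigma)\|_F.$$
With $x=2^j/k_*$, the definition of the class gives
$$\|\mathcal D_j(\Sigma)\|\le CRx^{1-\beta},\qquad\|\mathcal D_j(\Sigma)\|_F^2\le CdR^2x^{1-2\beta}.$$
Put $c=1-\gamma(2\beta-1)\in(0,1)$. If $x\le1$, then $L/k_*\le k_*^{-c}\le x^c$, so $\tau_j\le CRx^{c/2}$. Since $q\to\infty$,
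$$\|E_j\|_q^q\le\|E_j\|^{q-2}\|E_j\|_F^2\le(CR)^qd\,x^{c(q-2)/2+1-2\beta}\le(CR)^qd.$$
If $x>1$, the same final bound follows from $\|E_j\|\le CR$ and $\|E_j\|_F^2\le CdR^2$. It also holds for the part of $\Sigma$ beyond the last band. There are $O(\ell)$ terms, each of spectral norm at most $CR$, and the triangle inequality proves both claims. □

**Proof of Theorem 1.** Condition on a training sample for which Lemma 3 holds, and write $\Delta=\hat\Sigma-\Sigma$. Consider a level $\lambda\in\Lambda$ with
$$\lambda\ge R/\ell\quad\text{and}\quad\|\hat\Sigma-\tilde\Sigma\|\le\ell^4\lambda.\tag{A.3}$$
Then $\|\Delta\|\le2\ell^4\lambda$ and $m\ge\ell^6k_*\ge L$. Define
$$d_\lambda=\frac p{n\lambda^2},\qquad\Delta^e=eF_m(\Delta),\qquad K=U(\Delta^e-N)U,\qquad P(x)=x^q\{1-\varepsilon(1-x)/3\}^{r-q}.$$
The eigenvalues of $U^{-2}$ lie in $[\varepsilon\lambda,3\lambda]$, and
$$I-K=U\{(1+\varepsilon)\lambda I-\Delta^e\}U.\tag{A.4}$$

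*Step 1: the stochastic error.* We have $n'\ge n/L^4$, $m\le2\ell^8n\lambda^2$, $\ell\le L$ and $\lambda\le1$. Lemma A1 thus gives $\|F_m(S_t-\Sigma)\|\le L^C\lambda$. Consequently $\|K\|$ and all $\|K_t\|$ are at most $L^C$, and Lemma A3 yields
$$|T_e(\lambda)-\mathrm{tr}P(K)|\le L^{Cr}d_\lambda^{1/2}\le p^{C\varepsilon}d_\lambda^{1/2}.$$
Since $d_\lambda\ge(p/n)n^{2\sqrt\varepsilon}\ge p^{2\sqrt\varepsilon}$ and $w\le p^\varepsilon$, it follows that
$$|T_e(\lambda)-\mathrm{tr}P(K)|\le d_\lambda/(2w^2).\tag{A.5}$$
By a union bound, (A.5) holds for both signs and all levels satisfying (A.3), except with probability $Cn^{-4}$.

*Step 2: true levels are not rejected.* Let $\lambda\in\Lambda$ satisfy $\lambda\ge\max(\|\Delta\|,R/\ell)$. Then (A.3) holds by Lemma 3, and $\|\Delta^e\|\le\lambda$ by Lemma 2. By (A.4), the eigenvalues of $I-K$ lie in $[\varepsilon/3,3/\varepsilon]$. Hence
$$\mathrm{tr}P(K)\le(1-\varepsilon^2/9)^{r-q}\|K\|_q^q.$$
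Put $\hat\Delta^e=eF_m(\hat\Sigma-\tilde\Sigma)$. Weyl's inequality gives
$$s_i(\hat\Delta^e-N)=\{s_i(\hat\Delta^e)-\lambda\}_+\le s_i(\hat\Delta^e-\Delta^e).$$
Therefore $\|\Delta^e-N\|_q\le2\|\hat\Delta^e-\Delta^e\|_q\le2\|\tilde\Sigma-\Sigma\|_q$. Using Lemma 3 and $d=d_\lambda(\lambda/R)^2$,
$$\|K\|_q^q\le d_\lambda(2\ell^2/\varepsilon)^q(R/\lambda)^{q-2}\le d_\lambda\ell^{4q}.$$
Both $q\log\ell$ and $\log w$ are $o(\varepsilon^2r)$, so $\mathrm{tr}P(K)\le d_\lambda/(2w^2)$. By (A.5), $\lambda$ is not rejected. This proves (i).

*Step 3: levels that are not rejected.* Under the conditions of (ii), let $\lambda$ be the smallest grid point exceeding $\max\{\hat M(\hat\Sigma),R/\ell\}$. It exists and is at most $1+\varepsilon$ times this maximum. As it is not rejected, (A.3) holds, and (A.5) gives $\mathrm{tr}P(K)\le2d_\lambda/w^2$ for both signs.

Because $q$ and $r$ are even, $P\ge0$ on the real line and $P\ge1$ on $[1,\infty)$. By (A.4) and Sylvester's law of inertia, $\Delta^e$ has at most $\mathrm{tr}P(K)$ eigenvalues in $[(1+\varepsilon)\lambda,\infty)$. Adding the two signs gives at most $4\ell^2d/w^2<D$ singular values. Thus $s_D\{F_m(\Delta)\}\le(1+\varepsilon)\lambda$.

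Finally, apply Lemma 2(i) with $b=\lfloor\ell k_*\rfloor$ and $t=\|\Sigma-B_b(\Sigma)\|\le C\delta_nR$. Since $b/m\le\ell^{-5}$, we get $\|\Delta-F_m(\Delta)\|\le4\lambda/\ell+C\delta_nR$. This proves (ii). □

**Proof of Theorem 2.** Work on the event that Lemma 1 and (A.2) hold, and that Theorem 1 holds for every $\hat\Sigma_k^{(1)}$. For $k\le Ck_*$, (A.2) gives $\|\hat\Sigma_k-\hat\Sigma_k^{(1)}\|\le C\delta_nR$.

Since $F_m(\hat\Sigma_k-S)=F_m(\Delta_k)-F_m(S-\Sigma)$, the third term of (4.3) is at most $\|\Delta_k\|$. Theorem 1(i) and Lemma 1 bound the other two terms at $k_S$. Hence
$$\mathrm{Crit}(\hat k)\le\mathrm{Crit}(k_S)\le\rho+C\delta_nR\le CR.$$

The second term of (4.3) now gives $\hat k\le Ck_*$. Take $b=\lceil\max(2\hat k,k_*)\rceil$ and $m=4b$. The third term gives $\|F_m(\Delta_{\hat k})\|\le CR$, so Lemma 2(i) yields $\|\Delta_{\hat k}\|\le CR+\|\Delta_{\hat k}\|/2$. This proves the rate. The first term and Theorem 1(ii) give $s_D(\Delta_{\hat k})\le\rho+C\delta_nR$.

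For the trimmed norm, divide $\{1,\dots,p\}$ into intervals of length $\lceil k_*\sqrt w\rceil$, the last possibly shorter, separated by gaps of length $\lfloor\ell k_*\rfloor$. Apply Lemma 2(ii) with $b=\lfloor\ell k_*\rfloor$ and $j=D$. The gaps and the discarded intervals contain at most $C\ell p/\sqrt w\le\eta_np$ indices. □

**Proof of Theorem 4.** Let $\mathcal K$ be the set of integers in $[\kappa k_*,k_*/\kappa]$. It suffices to consider small $\kappa$.

If $k<\kappa k_*$, Assumption 3 and (A.2) give $\|(\Delta_k)_I\|\ge(c\kappa^{1-\beta}-C)R$ on every interval of length $\lceil k_*\rceil$. There are more than $D$ such intervals at mutual distance greater than $\lceil k_*\rceil$. By Lemma 2(ii), $s_D(\Delta_k)\ge(c\kappa^{1-\beta}-C)R$, with constants that do not depend on $\kappa$. For small $\kappa$, Lemma 1 and Theorem 2 therefore place both $k_S$ and $\hat k$ in $\mathcal K$.

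From now on constants may depend on $\kappa$. W.h.p., $cR\le\|\Delta_k\|\le C_1R$ on $\mathcal K$. By Theorems 1 and 2, both claims follow from
$$\max_{k\in\mathcal K}\{\|\Delta_k\|-s_D(\Delta_k)\}=o_p(R).\tag{A.6}$$

*Case (i).* Fix a small $\theta>0$, and set $b=\lceil k_*/\sqrt\theta\rceil$ and $m=\lfloor k_*/\theta\rfloor$. By Lemma 2(i),
$$\|\Delta_k\|\le\max_{|I|\le m}\|(\Delta_k)_I\|+C\{\theta^{1/2}+\theta^{(\beta-1)/2}\}R.\tag{A.7}$$
The matrix $(\Delta_k)_I$ has the law of
$$(\Omega_k)_I\circ\{\Sigma_I^{1/2}GG'\Sigma_I^{1/2}/(n-1)\}-\Sigma_I,$$
where $G$ is an $|I|\times(n-1)$ standard Gaussian matrix. The set $\{\|G\|\le3\sqrt n\}$ has probability at least $1-e^{-n/2}$. On it, the spectral norm of this matrix is a $Cn^{-1/2}$-Lipschitz function of $G$ for the Frobenius distance. Extend it to a Lipschitz function of all $G$ and apply Gaussian concentration. W.h.p., for all $I$ and $k$, the norm $\|(\Delta_k)_I\|$ is within $C(L/n)^{1/2}=o(R)$ of a constant $\mu_{k,I}$.

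Let $I+t$ satisfy (5.1). Conjugation by signs does not alter the norm of the error, so we may take all $e_i=1$. Then $\|\Sigma_I^{1/2}-\Sigma_{I+t}^{1/2}\|\le C\theta$, and the two bias matrices differ by at most $C\theta R$ in norm. Represent both errors with the same $G$. By Lemma A1, their stochastic parts differ by at most $C\theta R$ w.h.p. Thus $|\mu_{k,I}-\mu_{k,I+t}|\le C\theta R+o(R)$.

Among the $\pi p$ shifts of the maximizing interval in (A.7), at least $\pi p/(m+b)\ge D$ can be chosen at mutual distance greater than $b$. Lemma 2(ii) gives
$$\|\Delta_k\|-s_D(\Delta_k)\le C\{\theta^{1/2}+\theta^{(\beta-1)/2}\}R+o(R).$$
As $\theta$ is arbitrary, (A.6) follows.

*Case (ii).* Choose $O(\ell^{1/4})$ points of $\mathcal K$ such that each $k\in\mathcal K$ is within $\ell^{-1/4}k_*$ of a chosen point $k'$. For banding, $\Omega_k-\Omega_{k'}$ is supported on $|k-k'|$ consecutive lags. For tapering, its entries are $O(\ell^{-1/4})$. In both cases it vanishes at lags below $\kappa k_*$. Lemma A1 and row sums give $\|\Delta_k-\Delta_{k'}\|=o(R)$ uniformly, w.h.p. So it suffices to prove (A.6) on the chosen points.

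For fixed $n$, regard the data as sections of infinite sequences. Then $\Delta_k$ is a section of an infinite matrix with a shift invariant law. Let $p(t)=\lfloor\exp(n^t)\rfloor$, and let $g_k(t)$ be $\mathrm E\min(\|\Delta_k\|/R,C_1)$ in dimension $p(t)$. This function is nondecreasing and takes values in $[0,C_1]$. Summing over the chosen $k$, put
$$g(t)=\sum_k\{g_k(t)-g_k(t-\ell^{-1/2})\}.$$
Then $\int_{\gamma_1}^\gamma g(t)\,dt\le C\ell^{-1/4}$, so $\mathcal G_n=\{t\in[\gamma_1,\gamma]:g(t)>\ell^{-1/8}\}$ has measure $O(\ell^{-1/8})$.

Let $t\notin\mathcal G_n$, $p=p(t)$ and $p'=p(t-\ell^{-1/2})$. Since $\log p'\le2Le^{-\sqrt\ell}$ and $\log w\ge L/\ell^2$, we have $p'\le\sqrt w$. Hence $\{1,\dots,p\}$ contains at least $2D$ intervals of length $p'$ at mutual distance greater than $\ell k_*$.

For each such interval $I$, the quantity
$$\min(\|\Delta_k\|/R,C_1)-\min\{\|(\Delta_k)_I\|/R,C_1\}$$
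is nonnegative. By stationarity, its average over $I$, summed over the chosen $k$, has mean $g(t)\le\ell^{-1/8}$. By Markov's inequality, w.h.p., for every chosen $k$ at least half of the intervals satisfy $\|(\Delta_k)_I\|\ge\|\Delta_k\|-2\ell^{-1/16}R$. Lemma 2(ii) now gives (A.6). □

**Proof of Theorem 5(i).** Write $\Delta_k^{(1)}=\hat\Sigma_k^{(1)}-\Sigma$. By Lemma A1, w.h.p. $\|\Delta_k^{(1)}\|\le C$ for all $k\le n$, and every factor in $\check M(k)$ has norm at most $m^2$. By Lemma A3, the normalized trace in $\check M(k)$ differs from $p^{-1}\|F_m(\Delta_k^{(1)})\|_r^r$ by at most $p^{-1/2}m^{3r}$. This is at most $n^{-r}$, because $r\log m=O(a^3\ell^2)=o(L)$. Taking $r$th roots, we get for all $k$
$$\check M(k)\le\|\Delta_k^{(1)}\|+n^{-1},\qquad s_{\lceil p/m\rceil}\{F_m(\Delta_k^{(1)})\}\le m^{1/r}\{\check M(k)+n^{-1}\},\tag{A.8}$$
where $m^{1/r}\to1$.

Put $\rho'=\rho+(L/n)^{1/2}$. By Lemma 1, $\rho'\le n^{-c}$ and $v_{k_S}\le C\rho'$. By (A.2), (A.8), Lemma 1 and $\ell=o(L)$, the criterion at $k_S$ is at most $\rho+o(\rho')$. So is the criterion at $\check k$. Hence $v_{\check k}\le C\rho'$ and $\|\Delta_{\check k}-\Delta_{\check k}^{(1)}\|=o(\rho')$.

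Use Lemma 2 with $b=\lceil m^{1/4}\rceil\ge2n$ and $t=Mb^{-\alpha}\le1/n$. Part (i) and (A.8) give $s_{\lceil p/m\rceil}(\Delta_{\check k})\le\rho+o(\rho')$. Apply part (ii) to intervals of length $\lceil\sqrt m\rceil$ separated by gaps of length $b$. At most $Cpm^{-1/4}\le p/n$ indices are removed. □

**Construction for the lower bounds.** Fix $\zeta\in(0,1)$. Let the positive integers $h,m,r$ and the number $\xi>0$ depend on $n$.

Let $x_0>\dots>x_r$ be the extreme points in $[-1,1]$ of the Chebyshev polynomial of degree $r$. Lagrange interpolation gives $f(1+\zeta)=\sum_ia_if(x_i)$ for all polynomials $f$ of degree at most $r$, with $\mathrm{sign}(a_i)=(-1)^i$. Taking $f$ to be the Chebyshev polynomial shows that
$$\sum_i|a_i|=\cosh\{r\,\mathrm{arccosh}(1+\zeta)\}\le\exp(r\sqrt{2\zeta}).$$
Put mass one at $1+\zeta$ and mass $|a_i|$ at $-\mathrm{sign}(a_i)x_i$, and normalize. The odd moments of the resulting law vanish up to order $r$, and its atom at $1+\zeta$ has probability
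$$\pi_r\ge\tfrac12\exp(-r\sqrt{2\zeta}).\tag{A.9}$$

Draw $\theta_1,\dots,\theta_h$ from this law and $u_1,\dots,u_h$ uniformly from $\{\pm m^{-1/2}\}^m$, all independently. Put $H=\sum_i\theta_iu_iu_i'$. Under the prior $\Pi_\pm$, $\Sigma$ has $\lfloor p/(2m)\rfloor$ independent diagonal blocks
$$I_{2m}+\frac{\zeta\xi}2\,I_m\otimes\begin{pmatrix}0&1\\1&0\end{pmatrix}\pm V,\qquad V=\frac\xi2\,H\otimes\begin{pmatrix}1&1\\1&1\end{pmatrix},\tag{A.10}$$
and is the identity on the remaining indices. The middle term lies at lag one, and the entries of $V$ are at most $\xi h/m$ in absolute value. Call a block *marked* if one of its $\theta_i$ equals $1+\zeta$.

**Lemma A4.** *There is an absolute constant $c_1>0$ with the following property. Suppose that Assumption 1 holds, the data are Gaussian with mean zero, and*
$$m=o(n),\quad h^2L=o(m),\quad L=o(n\xi^2),\quad n\xi^2h\le c_1\zeta m,$$
$$z:=\frac m{16n\xi^2h^2}\ge1,\qquad pz^{-r/2}\to0.$$
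*Suppose also that w.h.p. at least a fraction $\varphi=\varphi_n>0$ of the blocks is marked. Then for every selector $\tilde k$, under one of the two priors, with probability at least $1/2-o(1)$,*
$$\rho\le3\xi\quad\text{and}\quad\|\Delta_{\tilde k}\|_{[c_1\zeta^2\varphi]}\ge\rho+\zeta\xi/4.\tag{A.11}$$

*Proof.* The conditions imply $h\xi\to0$, so all eigenvalues of $\Sigma$ tend to one.

*Step 1: the priors cannot be distinguished.* In one block, pass to sums and differences of adjacent pairs of coordinates. The differences are independent of the sums and of $H$. After rescaling, the sums have law $N(0,I\pm A)$, where $A=\xi H/(1+\zeta\xi/2)$.

Let $\mathcal L_A$ be the likelihood ratio of $n$ draws from $N(0,I+A)$ to $n$ draws from $N(0,I)$. In $L^2$ of the latter law, Gaussian integration gives
$$\langle\mathcal L_A,\mathcal L_B\rangle=\det(I-AB)^{-n/2}\qquad\text{for }\|A\|,\|B\|<1.$$
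The Hermite generating function $\exp(y'x-|y|^2/2)$ has mean $\exp\{y'(I_n\otimes A)y/2\}$ under the former law. So $\mathcal L_A=\sum_j\psi_j(A)$, where $\psi_j(A)$ lies in the span of the Hermite polynomials of degree $2j$ and is a homogeneous polynomial of degree $j$ in $A$.

For odd $j\le r$, every monomial of degree $j$ in the $\theta_i$ has an odd exponent, so the prior mean $\mathrm E\psi_j(A)$ vanishes. Also $z\|A\|^2\le m/(4n)\le1/4$. By orthogonality, with $\tilde A$ an independent copy of $A$,
$$\|\mathrm E\mathcal L_A-\mathrm E\mathcal L_{-A}\|_{L^2}^2\le4z^{-r}\|\mathrm E\mathcal L_{\sqrt zA}\|_{L^2}^2=4z^{-r}\mathrm E\det(I-zA\tilde A)^{-n/2}.$$

Let $O=(u_i'\tilde u_j)_{h\times h}$. The nonzero eigenvalues of $H\tilde H$ are those of $\mathrm{diag}(\theta)O\,\mathrm{diag}(\tilde\theta)O'$, and their moduli sum to at most $4\|O\|_F^2$. Since $|\log(1-y)|\le2|y|$ for $|y|\le1/2$, Jensen's inequality gives
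$$\mathrm E\det(I-zA\tilde A)^{-n/2}\le\mathrm E\exp\{m\|O\|_F^2/(4h^2)\}\le\mathrm E\exp\{m(u_1'\tilde u_1)^2/4\}\le\sqrt2.$$
The last step holds because $\sqrt m\,u_1'\tilde u_1$ is a normalized Rademacher sum. Summing over the blocks, the total variation distance between the two laws of the data is at most $pz^{-r/2}\to0$. Therefore
$$P_+(\tilde k=0)+P_-(\tilde k\ge1)\ge1-o(1).\tag{A.12}$$

*Step 2: the oracle loss.* By Hoeffding's inequality, w.h.p. $|u_i'u_j|\le C(L/m)^{1/2}=o(1/h)$ for all $i\ne j$ in all blocks. The spectrum of each $H$ then lies in $[-1-o(1),1+\zeta+o(1)]$. For $k\in\{0,1\}$, both $\Omega_k\circ(S-\Sigma)$ and the retained part of $V$ have norm $o(\xi)$. By (A.10),
$$\rho\le\|\Delta_1\|\le\{1+\zeta+o(1)\}\xi\ \text{ under }\Pi_+,\qquad\rho\le\|\Delta_0\|\le\{1+\zeta/2+o(1)\}\xi\ \text{ under }\Pi_-.\tag{A.13}$$

*Step 3: large band widths.* Let $k_1=\lfloor C_2n\xi^2\rfloor$ for a large absolute constant $C_2$. By Lemma A2 and Markov's inequality, w.h.p. at least half of $\lfloor p/k_1\rfloor$ disjoint intervals $I$ of length $k_1$ satisfy $\|(S-\Sigma)_I\|_F^2\ge ck_1^2/n$. By Lemma A1, all satisfy $\|(S-\Sigma)_I\|^2\le Ck_1/n$.

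Let $J$ omit at most $c_1p$ indices. Some interval of the first kind loses at most $4c_1k_1$ indices, which removes at most $Cc_1k_1^2/n$ from the squared Frobenius norm. For small $c_1$ and every $k>k_1$,
$$\|(\Delta_k)_J\|^2\ge\|(S-\Sigma)_{I\cap J}\|^2\ge ck_1/(2n)\ge16\xi^2,$$
where the last inequality fixes $C_2$.

*Step 4: small band widths.* In each marked block choose $i$ with $\theta_i=1+\zeta$, and put $x=u_i\otimes(1,1)'/\sqrt2$. Then $x'Vx=\{1+\zeta+o(1)\}\xi$. By (A.1), w.h.p.
$$|x'\{\Omega_k\circ(S-\Sigma)\}x|\le C(L/n)^{1/2}=o(\xi)$$
for all these $x$ and all $k\le k_1$. For $1\le k\le k_1$, the retained part of $V$ has norm at most $5k_1\xi h/m\le\zeta\xi/10$, if $c_1$ is small. Hence
$$|x'\Delta_0x|\ge\{1+3\zeta/2-o(1)\}\xi\ \text{ under }\Pi_+,$$
$$|x'\Delta_kx|\ge\{1+9\zeta/10-o(1)\}\xi\ \text{ under }\Pi_-,\qquad1\le k\le k_1.$$
Moreover, $\|\Delta_k\|\le C\xi$ for $k\le k_1$ by (A.2).

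If $J$ omits at most $c_1\zeta^2\varphi p$ indices, some marked block loses at most a fraction $2c_1\zeta^2$ of its indices. The coordinates of its vector $x$ have equal magnitude. Setting the omitted ones to zero thus changes the quadratic form by at most $C\sqrt{c_1}\zeta\xi\le\zeta\xi/10$.

Comparing with (A.13) and using Step 3, (A.11) holds w.h.p. on $\{\tilde k=0\}$ under $\Pi_+$ and on $\{\tilde k\ge1\}$ under $\Pi_-$. Now apply (A.12). □

**Proof of Theorem 3.** Choose $\zeta$ with $\sqrt{2\zeta}<\min\{a,1-1/(2\beta-1)\}$. Take
$$h=1,\qquad m=\lceil k_*\rceil,\qquad r=\lceil L\rceil,\qquad\xi=c_2R.$$
For a small constant $c_2$, we have $z\ge e^4$, and all conditions of Lemma A4 on $h,m,r,\xi$ hold. The entries of $\Sigma$ at lag one tend to zero. The other nonzero off-diagonal entries lie at lags below $2m$ and are at most $\xi/m\le M(2m)^{-\beta}$ in absolute value. So both priors are supported on $\mathfrak F(\beta,M)$.

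By (A.9), $\pi_r\ge cp^{-\sqrt{2\zeta}}$. There are at least $cp^{1-1/(2\beta-1)}$ blocks, so the expected number of marked blocks diverges and we may take $\varphi=\pi_r/2$. Since $c_1\zeta^2\varphi\ge p^{-a}$ for large $n$, (A.11) proves the theorem. □

**Proof of Theorem 5(ii).** With $c_2=1/\{20(1+\alpha)\}$, take
$$h=\lceil n^{c_2}\rceil,\qquad m=\lceil n^{6c_2}\rceil,\qquad r=\lceil4A\ell/c_2\rceil,\qquad\xi=n^{c_2-1/2}.$$
Then $z\ge n^{c_2}$ and $pz^{-r/2}\le1/p$, and the other conditions on $h,m,r,\xi$ hold because $L\le A\ell^2$. The off-diagonal absolute row sums of $\Sigma$ are at most $4m\xi=o(m^{-\alpha})$, and $\Sigma$ is $2m$-banded. So both priors are supported on $\mathfrak U(\alpha,M)$.

By (A.9), a small enough constant $\zeta$ gives $\pi_r\ge n^{-c_2/2}/2$. A block is then unmarked with probability at most $\exp(-h\pi_r)=o(1/p)$, so we may take $\varphi=1$. On the event (A.11),
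$$\|\Delta_{\tilde k}\|_{[c_1\zeta^2]}\ge(1+\zeta/24)\rho+\zeta\xi/8,$$
and $\zeta\xi/8\ge(L/n)^{1/2}$ for large $n$. □

## References

[1] Bickel, P. J. and Levina, E. (2008), Regularized Estimation of Large Covariance Matrices. *The Annals of Statistics* **36** 199-227.

[2] Birman, M. S. (1961), On the Spectrum of Singular Boundary-Value Problems. *Matematicheskii Sbornik* **55** 125-174.

[3] Cai, T. T. and Yuan, M. (2012), Adaptive Covariance Matrix Estimation through Block Thresholding. *The Annals of Statistics* **40** 2014-2042.

[4] Cai, T. T., Zhang, C.-H. and Zhou, H. H. (2010), Optimal Rates of Convergence for Covariance Matrix Estimation. *The Annals of Statistics* **38** 2118-2144.

[5] Huang, H.-H., Ing, C.-K. and Tsay, R. S. (2026), Adaptive Banding and Tapering Estimation for High-Dimensional Covariance Matrices under Operator Norm. arXiv:2612.19313.

[6] Koltchinskii, V., Lounici, K. and Tsybakov, A. B. (2011), Nuclear-Norm Penalization and Optimal Rates for Noisy Low-Rank Matrix Completion. *The Annals of Statistics* **39** 2302-2329.

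[7] Kong, W. and Valiant, G. (2017), Spectrum Estimation from Samples. *The Annals of Statistics* **45** 2218-2247.

[8] Lepski, O., Nemirovski, A. and Spokoiny, V. (1999), On Estimation of the $L_r$ Norm of a Regression Function. *Probability Theory and Related Fields* **113** 221-253.

[9] Lepskii, O. V. (1991), On a Problem of Adaptive Estimation in Gaussian White Noise. *Theory of Probability and Its Applications* **35** 454-466.

[10] Li, D. and Zou, H. (2016), SURE Information Criteria for Large Covariance Matrix Estimation and Their Asymptotic Properties. *IEEE Transactions on Information Theory* **62** 2153-2169.

[11] Li, Y., Nguyen, H. L. and Woodruff, D. P. (2014), On Sketching Matrix Norms and the Top Singular Vector. *Proceedings of the 25th ACM-SIAM Symposium on Discrete Algorithms* 1562-1581.

[12] Onatski, A., Moreira, M. J. and Hallin, M. (2013), Asymptotic Power of Sphericity Tests for High-Dimensional Data. *The Annals of Statistics* **41** 1204-1231.

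[13] Qiu, Y. and Chen, S. X. (2015), Bandwidth Selection for High-Dimensional Covariance Matrix Estimation. *Journal of the American Statistical Association* **110** 1160-1174. Equation numbers refer to the 2014 preprint.

[14] Rudelson, M. and Vershynin, R. (2013), Hanson-Wright Inequality and Sub-Gaussian Concentration. *Electronic Communications in Probability* **18** no. 82.

[15] Schwinger, J. (1961), On the Bound States of a Given Potential. *Proceedings of the National Academy of Sciences* **47** 122-129.

[16] Sun, H.-X., Chen, S. X. and Qiu, Y. (2026), Localization Estimator for High Dimensional Tensor Covariance Matrices. arXiv:2601.06989.

[17] Xiao, L. and Bunea, F. (2014), On the Theoretic and Practical Merits of the Banding Estimator for Large Covariance Matrices. arXiv:1402.0844.

[18] Yi, F. and Zou, H. (2013), SURE-tuned Tapering Estimation of Large Covariance Matrices. *Computational Statistics and Data Analysis* **58** 339-351.
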